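# Computing the least quartile difference estimator with a rank tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

The least quartile difference (LQD) regression estimator minimizes an order statistic of the absolute differences of residuals. The known algorithms need at least quadratic time, even for $n$ points in the plane. Here the rank of the order statistic is allowed to fall short by a tolerance $\Delta$. It is shown that a tolerance of $n/\log n$ keeps the maximal finite sample breakdown point on generic designs, and keeps the limit distribution in a regular linear model. A Monte Carlo algorithm finds such a fit for arbitrary planar data in time $\mathcal O(n^{4/3+\delta})$, for every $\delta>0$. For a fixed number $p\ge2$ of regressors, such a fit takes time $\mathcal O(n^{p+\delta})$ and an exact fit takes time $\mathcal O(n^{2p+\delta})$. The exponents $p$ and $2p$ are optimal unless Max-SAT with $v$ variables and up to $2^{v/\log^3v}$ clauses can be solved exponentially faster than by exhaustive search. In the plane, the exponent 2 for the exact fit is optimal under the Orthogonal Vectors hypothesis. The lower bounds persist if the objective value may be missed by a polynomial factor.

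*Keywords:* Computational statistics; Computational geometry; Robust regression; Least quartile difference (LQD); Fine-grained complexity

## 1. Introduction

A regression estimator for contaminated data should resist many outliers, lose little efficiency when there are none, and be fast to compute. The *least quartile difference* (LQD) estimator of Croux et al. (1994) meets the first two demands. Its *breakdown point*, the smallest fraction of replaced observations that can make the estimate unbounded, is about 50%. Its Gaussian efficiency is 67.1%. This article is about the third demand.

Consider points $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ for $1\le i\le n$, where $n\ge p+2$. For a slope $\beta\in\mathbb R^p$, let

$$r_i(\beta)=y_i-\beta\cdot x_i,\qquad r_{i,j}(\beta)=r_i(\beta)-r_j(\beta).$$

Let $Q_k(\beta)$ be the $k$th smallest of the numbers $|r_{i,j}(\beta)|$ with $i<j$.

**Definition 1.** Let $h=\lfloor(n+p+2)/2\rfloor$, $K=\binom h2$ and $r^*=\min_\beta Q_K(\beta)$. An *LQD solution* is a slope attaining $r^*$. For an integer $0\le\Delta<K$, a *$\Delta$-solution* is a slope $\beta$ with $Q_{K-\Delta}(\beta)\le r^*$.

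The $0$-solutions are the LQD solutions. Since $K-(h-1)=\binom{h-1}2$, a tolerance of $h-1$ amounts to giving up one observation. We call the design *generic* if any $p$ differences $x_i-x_j$ whose index pairs form a forest are linearly independent. For $p=1$, this says that the $x_i$ are distinct.

Bernholt et al. (2007) compute the planar LQD in expected time $\mathcal O(n^2\log n)$. They also approximate the value $r^*$, but still in at least quadratic time. For larger $p$, algorithms for *least median of squares* (LMS) regression can be adapted to the $\binom n2$ differences, which leads to a running time of about $n^{2p}$. By comparison, LMS itself takes time $\mathcal O(n^{p+1}\log n)$ (Erickson et al., 2006). This raises two questions. Is it necessary to pay for all pairs? If so, must one pay this price to obtain the statistical properties of the LQD?

Our answer to the first question is yes, under hypotheses stated in Section 6. Our answer to the second is no. On generic designs, every $\Delta$-solution with $\Delta\le h-2$ has the breakdown point of the LQD. In a regular linear model, every $\Delta$-solution with $\Delta=o(n)$ has its limit distribution. The running times for fixed $p$ and arbitrary $\delta>0$ are as follows. The new algorithms are Monte Carlo, and all lower bounds are conditional.

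| | Exact fit | Tolerance $n/\log n$ |
|---|---|---|
| $p=1$, upper bound | $n^2\log n$ (Bernholt et al.) | $n^{4/3+\delta}$ |
| $p=1$, lower bound | $n^{2-\delta}$ | no superlinear bound |
| $p\ge2$, upper bound | $n^{2p+\delta}$ | $n^{p+\delta}$ |
| $p\ge2$, lower bound | $n^{2p-\delta}$ | $n^{p-\delta}$ |

Mount et al. (1997) relax the rank for LMS, and Bagchi et al. (2003) approximate ranks of pairwise slopes in data streams. The closest algorithm to ours is that of Matheny and Phillips (2021), who alternate cuttings and subsampling to approximate halfspace discrepancy. Our routine for $p\ge2$ is an adaptation of theirs.

In the plane, sampling pairs does not suffice, because a rank error of $\varepsilon n^2$ takes about $\varepsilon^{-2}$ pairs and we need $\varepsilon\approx1/n$. We reduce the cost to about $\varepsilon^{-4/3}$ by sampling *points*, independently in different regions of the dual plane. Within a region we use the halving technique of Matoušek et al. (1993).

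Lower bounds based on affine degeneracy or $k$-SUM are known for LMS (Erickson et al., 2006) and for halfspace discrepancy (Munteanu et al., 2026). Ours encode assignments by the Chinese remainder theorem, as in Stockmeyer and Meyer (1973) and Chen (2020). The exponent doubles because a periodic set of integers can be written as a sumset of two sets of roughly square-root size.

Section 2 states the geometric problem and the main algorithmic result. Sections 3–5 give the algorithm, Section 6 the lower bounds, and Section 7 the statistical results.

## 2. Relaxing the LQD geometrically

Throughout, $p$ and $\delta>0$ are fixed, logarithms are to base 2, and running times refer to a real RAM. *With high probability* means with probability at least $1-n^{-C}$ for any prescribed constant $C$. We put

$$\varepsilon=\frac{\Delta+1}{n^2},\qquad N(\beta,r)=\#\{i<j:\ |r_{i,j}(\beta)|\le r\}.$$

Thus $Q_k(\beta)\le r$ if and only if $N(\beta,r)\ge k$. A single value of $N$ can be computed in time $\mathcal O(n\log n)$ by sorting the residuals.

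**Definition 2** (*counting problem*). Given a height $r\ge0$, find a slope $\beta$ with $N(\beta,r)\ge\max_{\beta'}N(\beta',r)-\Delta/2$.

It suffices to maximize a function that differs from $N(\cdot,r)$ everywhere by less than $\varepsilon n^2/4$. The loss is then an integer below $(\Delta+1)/2$, and hence at most $\Delta/2$.

For $p=1$, Bernholt et al. map every pair of points to two lines. We instead map every single point to two lines: the *red* line $u\mapsto r_i(u)$ and the *blue* line $u\mapsto r_i(u)+r$. For any collections of red and blue lines, let $F(u)$ be the number of pairs of a red line $a$ and a blue line $b$ with $a(u)\le b(u)$.

**Lemma 3.** *For the lines just defined, $F(u)=n+\binom n2+N(u,r)$.*

**Proof.** The red line of a point is never above its own blue line. For $i<j$, at least one of $r_i\le r_j+r$ and $r_j\le r_i+r$ holds. Both hold exactly if $|r_{i,j}|\le r$. □

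**Theorem 4.** *Let $e(1)=4/3$ and $e(p)=p$ for $p\ge2$. For arbitrary data and $0\le\Delta<K$, a $\Delta$-solution can be computed with high probability in time*

$$\mathcal O\left(n^\delta\left(n+\Big(\frac{n^2}{\Delta+1}\Big)^{e(p)}\right)\right).$$

In the plane, this is subquadratic for $\Delta\ge n^{1/2+c}$ with any fixed $c>0$, once $\delta$ is small enough. The proof is completed in Section 5.

## 3. Solving the counting problem in the plane

We approximate the whole function $F$, without assuming general position. By a *trapezoid* we mean an open set $\{(u,z):u\in I,\ \ell(u)<z<\ell'(u)\}$, where $I$ is an open interval and $\ell,\ell'$ are lines or $\mp\infty$. A hyperplane *crosses* a set if it meets the set without containing it. Let $\eta>0$ be a small constant. We use two known results.

**(P)** Any $m\ge3$ distinct points in the plane can be split in time $\mathcal O(m^{1+\eta})$ into classes of two or three points, each enclosed in a simplex, so that every line crosses $\mathcal O(\sqrt m)$ of the simplices (Matoušek, 1992).

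**(N)** For constant $\rho\ge2$, one can select from any $m$ lines, in time $\mathcal O(m)$, a *net* of at most $k=\mathcal O(\rho\log\rho)$ lines with the following property. Every trapezoid that meets no line of the net meets at most $m/(2\rho)$ of the $m$ lines (Haussler and Welzl, 1987; Matoušek, 1995).

**Definition 5.** A *sample* $\mathcal L$ of *capacity* $s$ and *weight* $w$ consists of at most $s$ red and at most $s$ blue lines, with repetitions allowed. For a trapezoid $\tau$, let $F_\tau(u;\mathcal L)$ be $w^2$ times the number of red–blue pairs $(a,b)$ in $\mathcal L$ such that $a(u)\le b(u)$ and both $(u,a(u))$ and $(u,b(u))$ lie in $\tau$.

**Lemma 6.** *Let $s$ be even. In time $\mathcal O(s^{1+\eta})$, a sample $\mathcal L$ of capacity $s$ and weight $w$ can be halved to a random sample $\mathcal L'$ of capacity $s/2$ and weight $2w$ with the following property. For all $\tau$ and $u$, the value $F_\tau(u;\mathcal L')$ has mean $F_\tau(u;\mathcal L)$ and variance $\mathcal O((ws)^4s^{-3/2})$.*

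**Proof.** Consider the red lines. First match equal lines with each other. Regard the remaining lines as points given by their coefficients, apply (P), and match two lines in each class. At most a third of the lines are left over, and we repeat with these until at most one remains.

The lines meeting an open or closed vertical ray form a halfplane of coefficient points. Summing a geometric series over the repetitions, we see that the ray meets exactly one member of only $\mathcal O(\sqrt s)$ matched pairs. The same then holds for every interval $J$ on a vertical line.

Keep one random member of each pair, independently, and keep an unmatched line with probability $1/2$. Twice the number of kept lines through $J$ is an unbiased estimate of the original number, with standard deviation $\mathcal O(s^{1/4})$.

Now $F_\tau(u;\mathcal L)$ is $w^2$ times a sum of at most $s$ such numbers, one for each blue line. By the triangle inequality in $L^2$, halving the red lines adds a centered error with standard deviation $\mathcal O(w^2s^{5/4})$. Given the outcome, halve the blue lines in the same way. This adds a conditionally centered error of the same order. □

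Repeated halving keeps $ws$ fixed, and the variances form a geometric series. So the bound of Lemma 6 remains valid for repeated halving, with the final capacity in place of $s$.

Let $\rho$ be a power of two. Given $\tau$ and $\mathcal L$, take a net of the at most $2s$ lines of $\mathcal L$. The *children* of $\tau$ are the trapezoids of the vertical decomposition of $\tau$ by the net lines. There are $\mathcal O(k^2)$ children, and each meets at most $s/\rho$ lines of $\mathcal L$. Every vertical line meets at most $k+1$ children. We fix $\rho$ so large that there are at most $\rho^{2+\eta}$ children and $k+1\le\rho^{1+\eta}$.

**Lemma 7.** *The function*

$$G_\tau(u)=F_\tau(u;\mathcal L)-\sum_{\sigma\text{ child of }\tau}F_\sigma(u;\mathcal L)$$

*is a step function with $\mathcal O(s)$ pieces, some of which may be single points. It can be computed exactly in time $\mathcal O(s\log s)$.*

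**Proof.** The decomposition has a constant number of vertical walls. At their abscissae, evaluate $G_\tau$ directly by sorting.

Over any other $u$, the section of $\tau$ splits into a constant number of parts, ordered from bottom to top. Each part is the section of a child or a single point on a net line. Let $R_\pi$ and $B_\pi$ count the red and blue lines through the part $\pi$. Then

$$G_\tau(u)=w^2\Big(\sum_{\pi<\pi'}R_\pi B_{\pi'}+\sum_{\pi\text{ a point}}R_\pi B_\pi\Big).$$

Between walls, the counts change only where a line of $\mathcal L$ crosses a net line or the boundary of $\tau$. These $\mathcal O(s)$ events can be sorted and processed in order. □

Hence only pairs that lie in the same child have to be estimated. In the following, the capacity $s$ is a power of $\rho^2$.

**Algorithm 1.**

```
ESTIMATE (trapezoid τ, sample L of capacity s).
if s = 1
    return the function F_τ( · ; L)
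endif
Compute the children of τ and the function G_τ
do for each child σ
    Collect the lines of L that meet σ     (capacity s/ρ)
    Halve them log ρ times to obtain L_σ   (capacity s/ρ²)
enddo
return G_τ plus the sum of ESTIMATE(σ, L_σ) over all children
```

**Theorem 8.** *Given $n$ red lines, $n$ blue lines and $n^{-2}\le\varepsilon\le1$, one can compute in time $\mathcal O(n^\delta(n+\varepsilon^{-4/3}))$ a step function that, with high probability, differs from $F$ everywhere by less than $\varepsilon n^2/4$.*

**Proof.** Let $n'$ be the smallest power of two with $n'\ge n$, and let $S=\rho^{2J}$ be chosen below. We first form a sample of capacity $S$ and weight $n'/S$. If $S<n'$, we halve the input repeatedly. Otherwise we take $S/n'$ copies of each line, which leaves $F$ unchanged. Run ESTIMATE on this sample and the whole plane, and call the result $\Phi$.

A trapezoid $\tau$ at depth $j$ has a sample $\mathcal L_\tau$ of capacity $s_j=S/\rho^{2j}$ and weight $w_j=\rho^jn'/S$. There are at most $\rho^{(2+\eta)j}$ such trapezoids. We add up the step functions by one final sort. The running time is therefore

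$$\mathcal O\Big(n^{1+\eta}+\log S\sum_{j\le J}\rho^{(2+\eta)j}s_j^{1+\eta}\Big)=\mathcal O(n^{1+\eta}+S^{1+2\eta}).$$

Let $\mathcal L_\tau^-$ be the sample of the parent of $\tau$, or the input if $\tau$ is the root. The definition of $G_\tau$ gives the telescoping identity

$$\Phi(u)-F(u)=\sum_\tau\big(F_\tau(u;\mathcal L_\tau)-F_\tau(u;\mathcal L_\tau^-)\big).\tag{1}$$

Fix $u$ and condition on the samples at depths less than $j$. These determine the trapezoids at depth $j$. At most $\rho^{(1+\eta)j}$ of them meet the vertical line at $u$, and only those contribute to (1). Their contributions are independent and centered. By Lemma 6, each has variance

$$\mathcal O\big((w_js_j)^4s_j^{-3/2}\big)=\mathcal O\big(n^4S^{-3/2}\rho^{-j}\big).$$

The sums belonging to different depths are martingale differences. Hence

$$\mathrm E\,(\Phi(u)-F(u))^2=\mathcal O\Big(n^4S^{-3/2}\sum_{j\le J}\rho^{\eta j}\Big)=\mathcal O\big(n^4S^{-(3-\eta)/2}\big).$$

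By Chebyshev's inequality, some $S=\Theta(\varepsilon^{-4/(3-\eta)})$ makes the error at $u$ less than $\varepsilon n^2/4$ with probability at least $3/4$.

Every trapezoid is bounded by input lines and by vertical lines through intersections of input lines. The abscissae of these intersections cut the $u$-axis into $\mathcal O(n^2)$ points and open intervals, which do not depend on the random choices. On each of them, $F$ and every possible $\Phi$ are constant. By a Chernoff bound and a union bound, the pointwise median of $\mathcal O(\log n)$ independent runs is accurate everywhere with high probability. Since $\varepsilon\ge n^{-2}$, a sufficiently small $\eta$ gives the stated time. □

Lemma 3 and Theorem 8 solve the counting problem for $p=1$.

## 4. Solving the counting problem for several regressors

For $p\ge2$ we can afford to sample pairs, and we follow Matheny and Phillips (2021). We include the argument because degenerate positions matter here. Simplices are relatively open and may be unbounded.

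We use the standard cutting obtained by triangulating the arrangement of a net (Chazelle and Friedman, 1990). For constant $\rho$ and any $m$ hyperplanes, a simplex in $\mathbb R^p$ can be partitioned in time $\mathcal O(m)$ into $\mathcal O((\rho\log\rho)^p)$ simplices, each crossed by at most $m/(2\rho)$ of the hyperplanes. Choose a power of two $\rho$ for which this number of simplices is at most $\rho^{p+\eta}$.

**Lemma 9.** *For $p\ge2$, the counting problem can be solved with high probability in time $\mathcal O(n^\delta\varepsilon^{-p})$.*

**Proof.** The number $N(\beta,r)$ counts the slabs $\{\beta':|r_{i,j}(\beta')|\le r\}$ that contain $\beta$. Draw $S=\rho^{2J}$ slabs with replacement and give each the weight $w_0=\binom n2/S$.

A node at depth $j$ stores a simplex, a counter, and at most $s_j=S/\rho^{2j}$ slabs of weight $w_j=\rho^jw_0$. The root has the simplex $\mathbb R^p$ and the counter zero. For $j<J$, cut the simplex with respect to the bounding hyperplanes of its slabs. All but $s_j/\rho$ slabs either contain or miss a given child. The counter of the child is that of its parent plus the weight of the slabs containing it. The undecided slabs are halved $\log\rho$ times, using arbitrary matchings, and passed to the child.

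Only $n^{\mathcal O(1)}$ sets of slabs occur as the set containing a point $\beta$. We apply Hoeffding's inequality and a union bound over these sets and all nodes. With high probability, the initial sampling and every halving each change the weight covering any $\beta$ by $\mathcal O(n^2\sqrt{\log n/S})$, because $w_j\sqrt{s_j}=\binom n2/\sqrt S$. At a leaf, the undecided weight is at most $w_J=\binom n2/\sqrt S$.

Thus the counter of the leaf containing $\beta$ differs from $N(\beta,r)$ by $\mathcal O(n^2S^{-1/2}\log^{3/2}n)$. This is less than $\varepsilon n^2/4$ for a suitable $S=\Theta(\varepsilon^{-2}\log^3n)$. Return any point of a leaf with the largest counter. The time is $\mathcal O(\sum_j\rho^{(p+\eta)j}s_j)=\mathcal O(S^{(p+\eta)/2})$. □

## 5. Searching for the height

Let COUNT denote the method of Section 3 or Section 4. Draw $M=\Theta(\varepsilon^{-1}\log n)$ random pairs $(i,j)$. In $(\beta,r)$-space, let $\mathcal H$ consist of the hyperplanes $r=\pm r_{i,j}(\beta)$ for these pairs, together with $r=0$ and $\beta_t=0$ for $1\le t\le p$. The *height* of a point is its $r$-coordinate.

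**Lemma 10.** *With high probability, the arrangement of $\mathcal H$ has a vertex $(\beta',r')$ with $0\le r'\le r^*$ and $N(\beta',r')\ge K-\Delta/2$.*

**Proof.** Fix an LQD solution $\beta^*$ and a set $E$ of $K$ pairs with $|r_{i,j}(\beta^*)|\le r^*$. As $(\beta,r)$ varies, the set $\{(i,j)\in E:|r_{i,j}(\beta)|>r\}$ takes $n^{\mathcal O(1)}$ values. Such a set with more than $\Delta/2$ elements contains at least a fraction $\varepsilon$ of all pairs. With high probability, the sample hits all these large sets.

Minimize $r\ge0$ subject to $|r_{i,j}(\beta)|\le r$ for the sampled pairs in $E$, with $\beta$ confined to a closed orthant containing $\beta^*$. The feasible region contains $(\beta^*,r^*)$ and no line, so there is an optimal vertex $(\beta',r')$ with $r'\le r^*$. It violates no sampled pair of $E$, and hence at most $\Delta/2$ pairs of $E$. □

There are too many vertices to list, so we sample them. A *witness* consists of $p-1$ hyperplanes of $\mathcal H$ meeting in a two-dimensional flat on which $r$ is not constant, and two further hyperplanes that cut this flat in crossing lines. For $p=1$, the flat is the whole plane. Each witness determines a vertex. Conversely, each vertex has a witness, since among $p+1$ independent hyperplanes through it, some $p$ meet in a non-horizontal line.

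Within one flat, the crossings of non-horizontal lines strictly between two heights are the inversions of a permutation. They can be counted and sampled uniformly in time $\mathcal O(M\log M)$ (Dillencourt et al., 1992; see also Algorithm 3 of Bernholt et al., 2007). A horizontal line between the two heights crosses all non-horizontal lines. So a uniformly random witness between two heights can be drawn in time $\mathcal O(M^p\log M)$.

**Algorithm 2.**

```
SEARCH (data, tolerance Δ).
if COUNT(0) returns a slope β with N(β, 0) ≥ K − Δ
    return β
endif
r_min := 0,  r_max := max y_i − min y_i,  best := 0
do while some witness has its height strictly between r_min and r_max
    Draw such a witness uniformly and let r be its height
    β := COUNT(r)
    if N(β, r) ≥ K − Δ
        r_max := r,  best := β
    else
        r_min := r
    endif
enddo
return best
```

**Proof of Theorem 4.** Assume that Lemma 10 applies and that all calls of COUNT succeed. Then every tested height $r\ge r'$ is accepted, because $\max_\beta N(\beta,r)\ge K-\Delta/2$ and COUNT loses at most $\Delta/2$. If the height 0 is accepted, the returned slope is a $\Delta$-solution.

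Otherwise the loop maintains $r_{\min}<r'$ and $N(\mathit{best},r_{\max})\ge K-\Delta$. At the end, $r'$ is not strictly between $r_{\min}$ and $r_{\max}$. Hence $Q_{K-\Delta}(\mathit{best})\le r_{\max}\le r'\le r^*$.

With probability at least $1/2$, a round removes at least a quarter of the remaining witnesses, whichever branch is taken. There are $n^{\mathcal O(1)}$ witnesses, so $\mathcal O(\log n)$ rounds suffice with high probability, and we abort after that many. Each round costs $\mathcal O(M^p\log M+n\log n)$ plus one call of COUNT. Theorem 8 and Lemma 9, applied with $\delta/2$, give the bound. □

## 6. Lower bounds

Both of the following hypotheses refer to randomized algorithms with bounded error, in the same machine model as the algorithms they rule out.

**Hypothesis 11** (*Orthogonal Vectors*). For no $\gamma>0$ can one decide in time $\mathcal O(m^{2-\gamma})$ whether two lists of $m$ vectors in $\{0,1\}^{D}$, where $D=\lceil\log^2m\rceil$, contain an orthogonal pair.

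**Hypothesis 12** (*Max-SAT*). For no $\gamma>0$ can one decide in time $\mathcal O(2^{(1-\gamma)v})$, given $m\le2^{v/\log^3v}$ clauses of arbitrary width on $v$ variables and a number $m_0$, whether some assignment satisfies at least $m_0$ clauses.

Hypothesis 11 goes back to Williams (2005). Hypothesis 12 follows from the corresponding assumption on satisfiability with polynomially many clauses.

The 3SUM hypothesis and the fixed-width strong exponential time hypothesis have recently been refuted (Alman and Vassilevska Williams, 2026; see Bringmann and Gorbachev, 2026, for an overview). We use neither. The unbounded-width hypothesis of Cygan et al. (2016) remains open (Brunner et al., 2026), and to our knowledge so do Hypotheses 11 and 12. Unlike Cygan et al., we need a cap on the number of clauses.

**Theorem 13.** *Fix $p\ge1$, an integer $c\ge0$, and a rational $0\le\nu<2$ with $p(2-\nu)>1$. Let $\Delta=\lfloor n^\nu\rfloor-1$. Assume Hypothesis 12, or Hypothesis 11 if $p=1$. Then for no $\delta>0$ does a bounded-error algorithm with running time $\mathcal O(n^{p(2-\nu)-\delta})$ find a slope $\beta$ with*

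$$Q_{K-\Delta}(\beta)\le n^c\,r^*.$$

*This holds even for generic designs with polynomially bounded integer coordinates.*

The case $\nu=0$ is the exact rank. For $p\ge2$, the exponent matches Theorem 4 for all admissible $\nu$. Both reductions pass through one intermediate problem.

**Definition 14.** A *test* consists of $\lambda\in\mathbb Z^p$ and finite sets $A,B\subset\mathbb Z$ whose sums $a+b$ are all distinct. A slope $\beta$ *passes* it if $\lambda\cdot\beta\in A+B$. It *nearly passes* if $\lambda\cdot\beta$ is within distance $\theta$ of $A+B$.

A *test system* consists of $L$ tests, integers $1\le L_0\le L$ and $U\ge1$, and a margin $0<\theta\le1/4$. Its *size* $T$ is $L$ plus the sum of $|A|+|B|$ over all tests. All its numbers, and $1/\theta$, must be polynomially bounded in $T$. The system is *positive* if some $\beta\in[0,U]^p$ passes $L_0$ tests. It is *negative* if no $\beta\in\mathbb R^p$ nearly passes $L_0$ tests.

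**Lemma 15.** *From a test system of size $T$, one can construct in time $\mathcal O(n\log n)$ a data set of $n=\Theta(T^{2/(2-\nu)})$ points and a number $R$ such that:*

1. *if the system is positive, then $n^cr^*\le R$;*
2. *if it is negative, then $Q_{K-\Delta}(\beta)>R$ for all $\beta$.*

*The coordinates are polynomially bounded integers, and the design is generic with high probability.*

**Proof.** Let $\kappa=1/(20(p+1)^2)$ and $\mu=\lceil n^{\nu/2}\rceil$, so that $\mu^2>\Delta$. Choose $n=\Theta(T^{2/(2-\nu)})$ large enough that $\mu T\le\kappa n$. Put $R=2n^cU$ and choose an integer $\Gamma>2R/\theta$. Let $Z$ be a polynomially large integer, fixed below. The data consist of three kinds of parts.

*Test points.* For the $\ell$th test $(\lambda,A,B)$, take $\mu$ copies of $(0,-\ell Z-\Gamma a)$ for each $a\in A$, and $\mu$ copies of $(\Gamma\lambda,-\ell Z+\Gamma b)$ for each $b\in B$. The residual difference between a point for $b$ and a point for $a$ is

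$$\Gamma(a+b-\lambda\cdot\beta).\tag{2}$$

There are at most $\kappa n$ test points. Let $P$ be the number of pairs of copies belonging to the same element of the same set.

*Core.* Let $g$ be the largest integer with $\binom g2+P+L_0\mu^2\le K$. Since $P+L_0\mu^2\le2\kappa^2n^2$ and $K\ge n^2/8$, we have $n/3\le g<h$. Distribute $g$ points as evenly as possible over $(0,0),(e_1,0),\dots,(e_p,0)$, where the $e_t$ are the unit vectors.

*Padding.* The remainder $P'=K-\binom g2-P-L_0\mu^2$ is less than $g$. Form $\lfloor P'/6\rfloor$ groups of four points and $P'\bmod6$ groups of two points. These contain exactly $P'$ pairs within groups. So far at most $5h/3+\kappa n+10\le n$ points have been used, and we fill up to $n$ with groups of one point. All points of the $s$th group are placed at $x=(s,s^2,\dots,s^p)$, $y=Zs^{p+1}$.

Finally, perturb each coordinate of each $x_i$ by at most $\xi=n^{-C}$, for a large constant $C$. This changes every residual difference by at most $\|\beta\|_\infty/2$. We choose $Z$ so that two properties hold.

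(i) For $\|\beta\|_\infty\le2R$, points from different parts have unperturbed residual differences above $2R$. Here the core, each test and each padding group count as one part.

(ii) For every $\beta$, an interval of length $2R$ contains perturbed residuals from at most $p+1$ padding groups.

Property (i) holds for large $Z$, since the parts sit at different multiples of $Z$. For (ii), take points from $p+2$ groups and consider the determinant with rows $(1,x_i,y_i)$. Before the perturbation it is $Z$ times a nonzero integer Vandermonde determinant. For large $C$, its absolute value therefore stays at least $Z/2$. If the residuals lay in an interval of length $2R$, column operations would reduce the last column to entries of absolute value at most $R$. The determinant would then be at most $Rn^{\mathcal O(1)}$, which is false for large $Z$.

Suppose that $\beta\in[0,U]^p$ passes $L_0$ tests. By (2),

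$$N(\beta,2U)\ge\binom g2+P+P'+L_0\mu^2=K.$$

Thus $r^*\le2U$, which proves the first claim.

Now let the system be negative. If $\|\beta\|_\infty\le2R$, every pair counted in $N(\beta,R)$ has unperturbed difference at most $2R$, and by (i) it lies within one part. Apart from the $P$ pairs of copies, a test contributes at most $\mu^2$ pairs, and only if $\beta$ nearly passes it. Hence $N(\beta,R)\le K-\mu^2<K-\Delta$.

If instead $|\beta_t|=\|\beta\|_\infty>2R$, no pair of core points at $(0,0)$ and $(e_t,0)$ is counted. At most $\kappa n^2$ pairs involve a test point. By (ii), at most $4(p+1)n$ counted pairs involve a padding point. For large $n$, therefore,

$$N(\beta,R)\le K-\Big\lfloor\frac g{p+1}\Big\rfloor^2+\kappa n^2+4(p+1)n<K-\Delta.$$

This proves the second claim.

Genericity requires $n^{\mathcal O(1)}$ nonzero polynomials of degree $p$ in the perturbations not to vanish. By the Schwartz–Zippel lemma, this holds with high probability if the perturbations are drawn from a polynomially fine grid. Scaling all coordinates and $R$ by a common factor makes them integers. □

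**Proof of Theorem 13.** Suppose that the algorithm exists. Run it on the data of Lemma 15 and compute $N(\beta,R)$ for its output $\beta$. This distinguishes positive from negative systems. Since $p(2-\nu)>1$, the total time is $\mathcal O(T^{2p-\delta'})$ for some $\delta'>0$.

*Orthogonal Vectors, $p=1$.* Let the vectors be $a_0,\dots,a_{m-1}$ and $b_0,\dots,b_{m-1}$. For each coordinate $\ell$, form two tests with $\lambda=1$:

$$A=\{i:a_{i\ell}=0\},\qquad B=\{mj:0\le j<m\},$$

$$A'=\{i:a_{i\ell}=1\},\qquad B'=\{mj:b_{j\ell}=0\}.$$

The two sumsets are disjoint, and their union is $\{i+mj:a_{i\ell}b_{j\ell}=0\}$. Put $L_0=D$, $U=m^2$ and $\theta=1/4$. The system is positive if an orthogonal pair exists and negative otherwise. Its size is $\mathcal O(mD)$, which contradicts Hypothesis 11.

*Max-SAT.* We first reduce the width to $w=\lceil v/\log^2v\rceil$ by the branching method of Schuler (2005). Choose $w$ literals of a wider clause. In one branch, replace the clause by their disjunction. In the other, set them to false. The better of the two optima is the original optimum. A path in this tree has at most $m$ steps of the first kind and at most $v/w$ of the second. Hence there are at most $(m+v+1)^{v/w}=2^{o(v)}$ leaves. We treat each leaf separately and keep the assigned variables as dummies.

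Let $k=\lceil2\log v\rceil$. Split the variables into $p$ almost equal groups, and split each group into as few blocks of at most $k$ variables as possible. Give the blocks distinct primes between $2^k$ and $2^{k+1}$. A vector $\beta\in\mathbb Z^p$ encodes an assignment as follows: a block in group $t$ takes the lowest bits of the remainder of $\beta_t$ modulo its prime. By the Chinese remainder theorem, every assignment has a code in $[0,U]^p$ for some $U=2^{v/p+o(v)}$.

For a clause, let $q$ be the product of the primes of the blocks that it touches. Then $q\le\bar q:=2^{(k+1)w}=2^{o(v)}$. Choose $0\le\lambda_t<q$ congruent to 1 modulo those of these primes that belong to group $t$, and to 0 modulo the others. Then $\lambda\cdot\beta\bmod q$ determines all variables of the clause. So the clause is satisfied exactly if this remainder lies in a certain set $X$. With $W=q\lceil\sqrt U\rceil$, define a test by

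$$A=\{0\le a<W:\ a\bmod q\in X\},\qquad B=\{jW:\ 0\le j\le p\lceil\sqrt U\rceil\}.$$

All elements of $A+B$ have their remainder in $X$, and $A+B$ contains every such integer in $[0,pqU]$.

For each $t$, add $m+1$ copies of the test constructed in the same way from $\lambda=e_t$, $q=1$ and $X=\{0\}$. Put $L_0=m_0+p(m+1)$ and $\theta=1/(2+2p\bar q)$. If some assignment satisfies $m_0$ clauses, its code shows that the system is positive.

Conversely, suppose that $\beta$ nearly passes $L_0$ tests. It must nearly pass all the added tests, so each of its coordinates is within $\theta$ of that of an integer vector $\beta'$. For every nearly passed clause test, the integer $\lambda\cdot\beta'$ is within $\theta(1+p\bar q)=1/2$ of $A+B$, and hence belongs to it. Thus $\beta'$ encodes an assignment satisfying $m_0$ clauses.

The system has size $T=2^{v/(2p)+o(v)}$ and can be built in that time. We decide each leaf by the majority of $\mathcal O(v)$ runs. The total time is $2^{(1-\delta'/(2p))v+o(v)}$, which contradicts Hypothesis 12. □

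## 7. Statistical results

It remains to see how large a tolerance can be afforded. As for the exact LQD, the intercept is estimated afterwards by the median of the residuals.

**Theorem 16.** *Let the design be generic and $\Delta\le h-2$. If at most $n-h$ points are replaced arbitrarily, all $\Delta$-solutions and their intercepts stay in a bounded set. Hence every choice of a $\Delta$-solution has breakdown point at least $\lfloor(n-p+1)/2\rfloor/n$.*

This is the largest value possible for a regression equivariant estimator (Rousseeuw and Leroy, 1987).

**Proof.** Let $R=\max_{i,j}|y_i-y_j|$ for the original data. At least $h$ points are unchanged, so the contaminated data have $r^*\le Q_K(0)\le R$. For a $\Delta$-solution $\beta$, join $i$ and $j$ if $|r_{i,j}(\beta)|\le R$. This graph has at least $K-\Delta>\binom{h-1}2$ edges. A graph with $n$ vertices and $c$ components has at most $\binom{n-c+1}2$ edges, so $c\le n-h+1$.

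The unchanged points therefore carry a forest with at least $h-(n-h+1)\ge p$ edges, each joining two points of the same component. These pairs satisfy $|r_{i,j}(\beta)|\le nR$. Any $p$ of the corresponding differences $x_i-x_j$ are linearly independent, which bounds $\beta$. There are finitely many forests, so the bound depends only on the original data. Since $h>n/2$, the median of the residuals is bounded too. □

The limit $h-2$ is sharp for $p=1$ and even $n$. In that case, $n-h=h-2$ replaced points on a steep line through an unchanged point give $\binom{h-1}2$ zero differences. So arbitrarily large slopes become $(h-1)$-solutions.

For the limit distribution, we use the following *regular model*. The points are i.i.d. with $y=\alpha+\beta_0\cdot x+e$. The regressor $x$ has a density and a finite fourth moment. The error $e$ is independent of $x$ and has a density $f$ with bounded derivative. The density $\psi$ of the difference of two independent errors satisfies $\psi'<0$ on $(0,\infty)$. Gaussian errors meet these conditions.

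**Theorem 17.** *In the regular model, let $\Delta=o(n)$. For all measurable choices of a $\Delta$-solution $\hat\beta$ and an LQD solution $\beta^*$, we have $\hat\beta-\beta^*=o_P(n^{-1/2})$. Moreover, $\sqrt n(\hat\beta-\beta_0)$ is asymptotically normal.*

**Proof.** We follow the method of Sherman (1993). We may assume $\alpha=0$ and $\beta_0=0$. The ratio $U_n(\beta,r)=N(\beta,r)/\binom n2$ is a U-statistic. Its kernels are indicators of intersections of two halfspaces in the differences of the data, so they form a VC class. Write its Hoeffding decomposition as $U_n=H+L_n+D_n$, with mean $H$, linear part $L_n$ and degenerate part $D_n$. With $X=x_1-x_2$,

$$H(\beta,r)=\mathrm E\int_{\beta\cdot X-r}^{\beta\cdot X+r}\psi(z)\,dz.$$

*Consistency.* For $r>0$, the function $H(\cdot,r)$ decreases strictly along every ray from 0. Define $r_0$ by $H(0,r_0)=1/4$. We have $K/\binom n2\to1/4$, and $U_n-H\to0$ uniformly in probability (Nolan and Pollard, 1987). It follows that $r^*\to r_0$. Since $U_n(\hat\beta,r^*)\ge1/4-o(1)$, it also follows that $\hat\beta\to0$, both in probability.

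*Near-optimality.* For any $\beta$, fewer than $K$ pairs satisfy $|r_{i,j}(\beta)|<r^*$. Almost surely, for no $(\beta,r)$ do the pairs with $|r_{i,j}(\beta)|=r$ contain a forest with $p+2$ edges. Indeed, given the design, the $p+2$ differences of responses along such a forest have a joint density, but they would lie in one of finitely many subspaces of dimension at most $p+1$. Hence $\sup_\beta N(\beta,r^*)\le K+\binom{p+2}2$, and

$$U_n(\hat\beta,r^*)\ge\sup_\beta U_n(\beta,r^*)-o(1/n).\tag{3}$$

*Expansion.* The following three estimates hold uniformly on any sequence of neighborhoods shrinking to $(0,r_0)$.

First, $\psi'$ is bounded and continuous. Taylor's formula and dominated convergence give

$$H(\beta,r)-H(0,r)=-\tfrac12\beta^{\mathsf T}V\beta+o(\|\beta\|^2),$$

where $V=-2\psi'(r_0)\,\mathrm E XX^{\mathsf T}$ is positive definite.

Second, $\nabla_\beta L_n$ is twice the centered sample mean of the functions

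$$(x,e)\mapsto-\mathrm E\big[(x-x_2)\big(f(e-\beta\cdot(x-x_2)+r)-f(e-\beta\cdot(x-x_2)-r)\big)\big],$$

where the expectation is over $x_2$. These are Lipschitz in $(\beta,r)$ with the square-integrable constant $\mathcal O(1+\|x\|^2)$. So for bounded parameters they form a Donsker class (van der Vaart, 1998, Example 19.7). Put $Z_n=\sqrt n\,\nabla_\beta L_n(0,r_0)$, which is asymptotically normal. Asymptotic equicontinuity gives

$$L_n(\beta,r)-L_n(0,r)=n^{-1/2}\beta\cdot Z_n+o_P(n^{-1/2}\|\beta\|).$$

Third, the kernels are bounded, form a VC class, and are continuous in $L^2$ at $(0,r_0)$. For such a class, Sherman (1994, Corollary 8) gives $D_n(\beta,r)-D_n(0,r_0)=o_P(1/n)$.

Thus, for any random $\beta=o_P(1)$ and $t=\sqrt n\beta$,

$$n\big(U_n(\beta,r^*)-U_n(0,r^*)\big)=t\cdot Z_n-\tfrac12t^{\mathsf T}Vt+o_P(1+\|t\|^2).$$

Apply this to $\hat t=\sqrt n\hat\beta$ and to $\tilde t=V^{-1}Z_n$, and use (3). We obtain

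$$(\hat t-\tilde t)^{\mathsf T}V(\hat t-\tilde t)\le o_P(1+\|\hat t\|^2).$$

Since $\tilde t$ is bounded in probability, $\hat t=\tilde t+o_P(1)$. The case $\Delta=0$ gives the same representation for $\beta^*$. □

**Corollary 18.** *Let $\Delta=\min\{h-2,\lfloor n/\log n\rfloor\}$. A $\Delta$-solution can be computed with high probability in time $\mathcal O(n^{4/3+\delta})$ for $p=1$ and $\mathcal O(n^{p+\delta})$ for $p\ge2$. Such solutions have the maximal breakdown point on generic designs. In the regular model they have the asymptotic efficiency of the LQD, which is 67.1% for Gaussian errors.*

Under the stated hypotheses, the exact LQD therefore has exponent $2p$, whereas its breakdown point and efficiency are available at exponent $4/3$ in the plane and $p$ otherwise. One gap remains: for $p=1$ and $\Delta\approx n$, we do not know whether $4/3$ is optimal. The algorithms have not been implemented, and their constants grow as $\delta$ decreases.
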